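# Rank-Revealing Column Selection from Nearly the Fewest Pooled Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

The SE-QRCS algorithm of Fakih and Grigori selects $k$ of the $n$ columns of a matrix $A$ while observing only linear combinations of columns, that is, products $Ax$. It observes on the order of $\sqrt{nk}$ of them, or more. In this paper we ask how many are needed. We give an algorithm that uses $O(k+\sqrt k\,\log n\log\log n)$ products with $A$ and none with $A^T$. For any matrix of rank at least $k$, its output is within any fixed total variation distance of volume sampling. The selected columns therefore satisfy the singular value bounds of Gu and Eisenstat, up to a constant factor. We also prove that $\Omega(k+\sqrt k\log n)$ adaptive products are necessary for volume sampling. When $k\ge\log\log n$, the same bound holds for selecting $2k$ columns whose Frobenius error is within a constant factor of the best rank-$k$ error. The cost of volume sampling is thus determined up to a factor $\log\log n$, and up to a constant when $k$ is bounded or $k\ge(\log n\log\log n)^2$.

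## 1 Introduction

We study the selection of a set $S$ of $k$ columns that reveals the spectrum of a matrix $A\in\mathbb R^{d\times n}$. Moving these columns to the front gives a partial QR factorization

$$A\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\&R_{22}\end{pmatrix},\qquad R_{11}\in\mathbb R^{k\times k}.$$

We seek the strong rank-revealing property in the form used in [1]:

$$1\le\frac{\sigma_i(A)}{\sigma_i(R_{11})},\ \frac{\sigma_j(R_{22})}{\sigma_{k+j}(A)}\le\rho_1,\qquad \|R_{11}^{-1}R_{12}\|_2\le\rho_2, \tag{1}$$

for $i\le k$ and $j\le\min(d,n)-k$. The strong rank-revealing QR factorization (sRRQR) of Gu and Eisenstat [2] reads all of $A$ and achieves $\rho_1,\rho_2=O(\sqrt{kn})$.

SE-QRCS [1] first pools the columns into $\ell$ signed sums, using a sparse embedding of $\operatorname{range}(A^T)$. It selects $k$ pools, reads the $p$ columns they contain, and selects $k$ of those. Its pivots thus depend on only $\ell+p$ products $Ax$, whereas the usual randomized pivoting methods work with a sketch $\Omega A$ and need the transpose. With CountSketch one has $p\approx nk/\ell$, so $\ell+p\gtrsim\sqrt{nk}$. The resulting factor $\rho_1$ contains the product of two sRRQR factors. This suggests the question addressed here: *if the pools can be chosen freely and adaptively, how many are needed to select columns as well as one can with the whole matrix in hand?*

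Several earlier results bear on this question. Cheung, Kwok and Lau [5] pool and unpack columns recursively to find a linearly independent set, without control of its conditioning. Mahabadi, Razenshteyn, Woodruff and Zhou [6] simulate adaptive sampling from nonadaptive linear sketches, with a separate sketch for each pivot. They obtain a squared Frobenius error within a factor $16(k+1)!$ of optimal. Halikias, Hochstenbach and Townsend [7] show that, without the transpose, $n$ products are needed to form a near-optimal low-rank approximation or to identify a spanning set of columns with certainty. This leaves room for randomized selection of the indices. For a single row, a dominant entry can be located with $\Theta(\log\log n)$ adaptive measurements [8, 9].

Our benchmark is volume sampling [3, 4], which gives both (1) with the bound of [2] and the optimal expected Frobenius factor $k+1$. Let $m^*(k,n)$ be the least number of products needed to sample within total variation distance $\delta$ of this distribution, for a fixed $\delta\in(0,1/2]$. Theorems 4.1 and 5.4 show that, for $n\ge16k$,

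$$c\,\bigl(k+\sqrt k\log n\bigr)\ \le\ m^*(k,n)\ \le\ C_\delta\bigl(k+\sqrt k\,\log n\log\log n\bigr). \tag{2}$$

Neither $d$ nor the rank or condition number of $A$ appears, and no embedding of $\operatorname{range}(A^T)$ is needed. Once $k\ge(\log n\log\log n)^2$, finding the columns costs only a constant times as much as reading them. We call the algorithm P-QRCS. Table 1 compares it with earlier methods.

| | Products with $A$ | Guarantee |
|---|---|---|
| sRRQR [2] | $n$ | $\rho_1=O(\sqrt{kn})$ |
| SE-QRCS with CountSketch [1] | $\gtrsim\sqrt{nk}$ | $\rho_1=O(k^{3/2}\sqrt{\omega^* n})$ |
| Streaming adaptive sampling [6] | $\operatorname{poly}(k,\log n)$ | Frobenius factor $16(k+1)!$ |
| P-QRCS | $O(k+\sqrt k\log n\log\log n)$ | $\rho_1=O(\sqrt{kn})$, Frobenius factor $O(k)$ |

*Table 1. Selection of $k$ columns with constant success probability. Frobenius factors refer to squared errors, and $\omega^*$ is the load parameter of [1].*

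The term $\sqrt k\log n$ has the same explanation in both bounds. The norms of about $k$ columns pointing in different directions can be estimated together from about $\sqrt k$ products. The mass of $A$ may, however, be spread evenly over $\log n$ scales of column norms, and the other scales then act as noise for each one. Already for $k=1$, this makes sampling exponentially more expensive than locating a dominant entry.

We use several ideas from elsewhere. Randomly pivoted QR performs volume sampling on matrices with orthonormal rows [11, 12, 13]. We show that it remains exact after a crude Gaussian whitening. Rescaling by exponential variables comes from precision sampling [14, 15], which also underlies [6]. Quadratic estimators that recover a support from fewer measurements than its size appear in [16, 17], and successive screening is the idea of distilled sensing [18]. Our lower bound charges information to the sensing energy spent on each coordinate, as in [10].

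Section 2 collects preliminaries and Section 3 describes the algorithm. Section 4 proves its guarantees and gives an exact variant. Section 5 proves the lower bounds.

## 2 Preliminaries

This section fixes the model and recalls the facts we need about volume sampling and Gaussian matrices.

### 2.1 Notations

The columns of $A$ are $a_1,\dots,a_n$, and similarly for other matrices. We write $A_S$ for a column submatrix and $A_{I,:}$ for a row submatrix. A Gaussian matrix has independent $N(0,1)$ entries. Logarithms are natural unless a base is shown, and $n\ge16$.

An algorithm *uses $m$ products* if it always accesses $A$ through at most $m$ evaluations of $x\mapsto Ax$. The queries may be random and adaptive, and arithmetic is exact. Reading a column counts as one product.

### 2.2 Strong Rank Revealing QR and Volume Sampling

**Definition 2.1.** Let $\operatorname{rank}A\ge k$. Volume sampling is the distribution on $k$-subsets of $[n]$ given by

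$$\mu_A(S)=\frac{\det(A_S^TA_S)}{\Delta(A)},\qquad \Delta(A)=\sum_{|S|=k}\det(A_S^TA_S).$$

The Cauchy–Binet formula gives $\Delta(A)=\Delta(A^T)$ and

$$\mu_A=\sum_{|I|=k}\mu_{A^T}(I)\,\mu_{A_{I,:}}. \tag{3}$$

When $d=k$, the index $i$ belongs to the sample with probability $a_i^T(AA^T)^{-1}a_i$ [11].

**Theorem 2.2** ([3, 4]). *If $k\le k'\le\operatorname{rank}A$ and $S$ is a volume sample of size $k'$, then*

$$\mathbb E\|A-A_SA_S^+A\|_F^2\le\frac{k'+1}{k'+1-k}\sum_{j>k}\sigma_j^2(A).$$

The next lemma is an averaged form of the exchange argument of [2]. See also [20] for $d=k$.

**Lemma 2.3.** *Let $\Phi(S)=\|R_{11}^{-1}R_{12}\|_F^2+\|R_{11}^{-1}\|_F^2\|R_{22}\|_F^2$. Then (1) holds with $\rho_1^2=1+\Phi(S)$ and $\rho_2^2=\Phi(S)$. Moreover, $\mathbb E_{\mu_A}\Phi\le k(n-k)$.*

*Proof.* The first statement is shown in the proof of [2, Theorem 3.2]. By [2, Lemma 3.1], $\Phi(S)=\sum_{S'}\mu_A(S')/\mu_A(S)$, where $S'$ ranges over the sets obtained from $S$ by one exchange. Each $S'$ arises from exactly $k(n-k)$ sets $S$. ∎

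### 2.3 Gaussian Matrices

Let $G$ be a $k\times\ell$ Gaussian matrix with $\ell\ge k$.

* **(G1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt k+t$ of $\sqrt\ell$ [21].
* **(G2)** The Wishart matrix $H=GG^T$ has density proportional to $\det(H)^{(\ell-k-1)/2}e^{-\operatorname{tr}H/2}$. Its determinant is distributed as a product of independent $\chi^2_u$ variables, $u=\ell-k+1,\dots,\ell$ [22].
* **(G3)** If $x_1,x_2,\dots$ are orthonormal and each $x_t$ is determined by $Gx_1,\dots,Gx_{t-1}$, then the $Gx_t$ are independent standard Gaussian vectors. This follows from rotation invariance by induction.

## 3 Randomized QR using pooled columns

In this section we reduce the problem to randomly pivoted QR on a well-conditioned $k\times n$ matrix. We then show how to locate many candidate pivots at once.

### 3.1 Reduction to a well-conditioned matrix

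By (3), it suffices to sample $k$ rows first and then work with those rows.

**Lemma 3.1.** *Let $\ell=k+3+\lceil4k/\epsilon\rceil$ and $B=AG$, where $G$ is an $n\times\ell$ Gaussian matrix. If $I$ is drawn from $\mu_{B^T}$, then $\Pr(I)\le e^\epsilon\mu_{A^T}(I)$ for every $I$. In particular, the law of $I$ is within total variation distance $\epsilon$ of $\mu_{A^T}$.*

*Proof.* Write $\nu=\mu_{A^T}$. A set with $\nu(I)=0$ is never drawn. For the other sets, let

$$D_I=\det(B_{I,:}B_{I,:}^T)/\det(A_{I,:}A_{I,:}^T).$$

Each $D_I$ is distributed as the determinant $D$ in (G2). Convexity of $1/x$ and the Cauchy–Schwarz inequality give

$$\frac{\Pr(I)}{\nu(I)}=\mathbb E\frac{D_I}{\sum_{I'}\nu(I')D_{I'}}\le\sum_{I'}\nu(I')\,\mathbb E\frac{D_I}{D_{I'}}\le\sqrt{\mathbb ED^2\,\mathbb ED^{-2}}.$$

The last quantity equals

$$\prod_{u=\ell-k+1}^{\ell}\sqrt{\frac{u(u+2)}{(u-4)(u-2)}}\le\Bigl(1+\frac4{\ell-k-3}\Bigr)^k\le e^\epsilon.$$

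The total variation distance is therefore at most $1-e^{-\epsilon}\le\epsilon$. ∎

For $W\in\mathbb R^{k\times n}$ of rank $k$, let $P_S$ be the orthogonal projector onto $\operatorname{range}(W_S)^\perp$. *Randomly pivoted QR* starts from $S=\varnothing$ and, $k$ times, adds an index $i$ with probability proportional to $\|P_Sw_i\|^2$. We cannot afford to orthonormalize the rows of $A$ accurately. The next lemma shows that the errors of a Gaussian whitening cancel on average.

**Lemma 3.2.** *Let $A\in\mathbb R^{k\times n}$ have rank $k$, let $G$ be an $n\times\ell'$ Gaussian matrix with $\ell'\ge k$, and put*

$$W=\tfrac12\sqrt{\ell'}\,(AGG^TA^T)^{-1/2}A. \tag{4}$$

*Averaged over $G$, the output of randomly pivoted QR on $W$ has law exactly $\mu_A$. If $\ell'\ge4\bigl(\sqrt k+\sqrt{2\log(2/\epsilon)}\bigr)^2$, then with probability at least $1-\epsilon$ the singular values of $W$ lie in $[1/3,1]$.*

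*Proof.* Write $A=MV$ with $M$ invertible and $VV^T=I$, and let $H=VGG^TV^T$. Then $W^TW=\frac{\ell'}4V^TH^{-1}V$. The second statement follows from (G1) applied to $VG$.

The law of the pivots depends only on $W^TW$ up to a scalar factor, so we may take $W=H^{-1/2}V$. Fix an ordered tuple $S=(i_1,\dots,i_k)$. If $V_S$ is singular, the tuple has probability zero. Otherwise let $\mathcal L_t=\operatorname{span}(v_{i_1},\dots,v_{i_t})$, and let $P_t$ project onto $(H^{-1/2}\mathcal L_t)^\perp$. Given $H$, the tuple has probability

$$\prod_{t=1}^k\frac{\|P_{t-1}w_{i_t}\|^2}{\|P_{t-1}W\|_F^2}=\det(V_S)^2\cdot\frac{1}{\det H\,\prod_{t=0}^{k-1}\|P_tH^{-1/2}\|_F^2}.$$

The second factor is a function of $H$ and the flag $(\mathcal L_t)$. For orthogonal $O$, it is unchanged when these are replaced by $OHO^T$ and $(O\mathcal L_t)$. The law of $H$ is invariant under this conjugation, and the orthogonal group acts transitively on flags. The expectation of the second factor thus does not depend on the tuple. Hence the output law is proportional to $\det(V_S)^2$, and so equals $\mu_A$. ∎

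### 3.2 Locating candidate pivots

Let $Z$ have columns $z_i$, $i\in U$, and put $y_i=\|z_i\|^2$. Take independent $q\times|U|$ matrices $\Omega,\Omega'$ of random signs, with columns $\omega_i,\omega_i'$. From $2q$ products with $Z$ we can form all the estimates

$$\hat y_i=q^{-2}\,\langle Z\Omega^T\omega_i,\ Z\Omega'^T\omega_i'\rangle .$$

The procedure $\mathrm{Filter}(U,\theta,\beta,t)$ does this $t$ times independently, with $q=\lceil40\beta\rceil$. It returns the indices for which $\hat y_i\ge\theta/2$ in more than half of the trials. An index is *misclassified* if $y_i\ge\theta$ and it is dropped, or if $y_i\le\theta/4$ and it is kept.

**Lemma 3.3.** *If $\|ZZ^T\|_F\le\beta\theta$, each index is misclassified with probability at most $e^{-t/8}$.*

*Proof.* We have $Z\Omega^T\omega_i/q=z_i+f$, where $f$ has mean zero and covariance $q^{-1}\sum_{l\ne i}z_lz_l^T\preceq ZZ^T/q$. Thus $\hat y_i=\langle z_i+f,z_i+f'\rangle$ with $f'$ an independent copy of $f$. Its mean is $y_i$, and

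$$\operatorname{Var}\hat y_i\le\frac{2y_i\|ZZ^T\|_F}q+\frac{\|ZZ^T\|_F^2}{q^2}\le\frac{y_i\theta}{20}+\frac{\theta^2}{1600}.$$

A wrong trial requires a deviation of at least $y_i/2$ if $y_i\ge\theta$, and of at least $\theta/4$ if $y_i\le\theta/4$. By Chebyshev's inequality, either has probability below $1/4$. Hoeffding's inequality completes the proof. ∎

Now let $C$ have $n$ columns, $\|C\|_2\le1$ and rank at most $r$, where $1\le r\le n$. Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean one, known to the algorithm. We apply the filter to the columns

$$z_i=c_i/\sqrt{\xi_i}.$$

A product with any set of these columns costs one product with $C$. For $0<\eta\le1/2$, set

$$L=1+\log(n/\eta),\qquad J=\lceil\log_2(r/\eta)\rceil,\qquad\beta_\theta=5\sqrt{r/\eta}\;\theta^{-1/4},$$

$$t_1=\bigl\lceil8\log\bigl((J+1)rL/\eta^2\bigr)\bigr\rceil,\qquad t_2=\bigl\lceil8\log\bigl((J+1)n/\eta\bigr)\bigr\rceil.$$

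Algorithm 1 removes large columns first. At each threshold, a few expensive trials discard nearly all the mass of the small columns. Many cheap trials then classify the survivors.

> **Algorithm 1: Search$(C,\xi,r,\eta)$**
>
> 1. Set $F=\varnothing$.
> 2. For $\theta=2^J,2^{J-1},\dots,1$:
>    * $U=\mathrm{Filter}([n]\setminus F,\ \theta,\ L\beta_\theta,\ t_1)$;
>    * $F=F\cup\mathrm{Filter}(U,\ \theta,\ 2\beta_\theta,\ t_2)$.
> 3. Return $F$.

**Proposition 3.4.** *Algorithm 1 uses $O\bigl(\sqrt{r/\eta}\;L\log(rL/\eta)\bigr)$ products. With probability at least $1-7\eta$ over $\xi$ and the signs,*

$$\{i:\xi_i\le\|c_i\|^2\}\subseteq F\subseteq\{i:\xi_i\le4\|c_i\|^2\}. \tag{5}$$

*Proof.* Every $\beta_\theta$ is at least $1$, their sum is $O(\sqrt{r/\eta})$, and $t_2=O(L)$. This gives the count.

We first bound the matrices seen by the filters. Define

$$\Sigma_\theta=\sum_{i:\ \xi_i\ge\eta/n,\ y_i<2\theta}z_iz_i^T,\qquad\Gamma_\theta=\sum_{i:\ \theta/4<y_i<2\theta}z_iz_i^T.$$

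Integration against the exponential density gives

$$\mathbb E[\xi_i^{-1};\,\xi_i\ge\eta/n]\le L,\qquad \mathbb E[\xi_i^{-1};\,\theta/4<y_i<2\theta]\le\log8,\qquad \mathbb E[y_i^2;\,y_i<2\theta]\le2\theta\|c_i\|^2.$$

We also have $\sum_i\|c_i\|^2\le r$ and $\sum_{i,l}\langle c_i,c_l\rangle^2\le r$. Expanding the squared norms and using independence in the terms with $i\ne l$, we obtain

$$\mathbb E\|\Sigma_\theta\|_F^2\le L^2r+2\theta r\le7L^2\theta r,\qquad\mathbb E\|\Gamma_\theta\|_F^2\le(\log8)^2r+2\theta r\le7\theta r.$$

With probability at least $1-5\eta$, the following hold for all thresholds $\theta$:

$$\min_i\xi_i\ge\frac\eta n,\quad\max_iy_i<2^{J+1},\quad\sum_iy_i\le\frac{rL}\eta,\quad\|\Sigma_\theta\|_F\le L\beta_\theta\theta,\quad\|\Gamma_\theta\|_F\le\beta_\theta\theta.$$

The first two follow from union bounds, since $\Pr(\xi_i\le x)\le x$. The third follows from Markov's inequality for the sum over $\xi_i\ge\eta/n$. The last two follow from Markov's inequality and $\frac7{25}\sum_\theta\theta^{-1/2}<1$. Fix $\xi$ with these properties.

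Suppose that $F$ contains every $i$ with $y_i\ge2\theta$ when the step with threshold $\theta$ begins. This is true at the first step. Then $\sum_{i\notin F}z_iz_i^T\preceq\Sigma_\theta$, so Lemma 3.3 applies to the first filter. The sum of $y_i$ over the indices it misclassifies has expectation at most $e^{-t_1/8}rL/\eta\le\eta/(J+1)$. Except with probability $\eta/(J+1)$, this sum is less than $1$.

In that case no index with $y_i\ge\theta$ is dropped, and

$$\Bigl\|\sum_{i\in U}z_iz_i^T\Bigr\|_F\le\|\Gamma_\theta\|_F+1\le2\beta_\theta\theta.$$

Lemma 3.3 then applies to the second filter, which misclassifies no index except with probability $ne^{-t_2/8}\le\eta/(J+1)$. After the step, $F$ contains every $i$ with $y_i\ge\theta$, and only indices with $y_i>\theta/4$ have been added. Induction over the $J+1$ steps proves (5). ∎

### 3.3 The P-QRCS algorithm

We run randomly pivoted QR in continuous time, adding the index $i$ at rate $\|P_Sw_i\|^2$. This does not change the law of the pivots. A *phase* is a time interval of length one.

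At the start of a phase, draw fresh exponential variables $\xi_i$. Add $i$ when its accumulated rate $\int_0^t\|P_{S(u)}w_i\|^2du$ reaches $\xi_i$. By memorylessness, this construction has the required rates.

Residual norms never increase. Hence, if $C=P_SW$ at the start of the phase, only indices with $\xi_i\le\|c_i\|^2$ can be added during it. The phase can be simulated exactly from the columns in any set $F$ that contains these indices.

> **Algorithm 2: P-QRCS**
>
> **Input:** products with $A$, a target $k\le\operatorname{rank}A$, a tolerance $\delta$. Put $\epsilon=\delta/8$.
>
> **Output:** a set $S$ of $k$ column indices.
>
> 1. Draw $k$ rows $I$ as in Lemma 3.1.
> 2. Define $W$ implicitly by applying (4) to $A_{I,:}$, with a fresh $G$ and $\ell'=\lceil4(\sqrt k+\sqrt{2\log(2/\epsilon)})^2\rceil$. Set $S=\varnothing$.
> 3. For $j=0,1,2,\dots$, until $|S|=k$:
>    * draw $\xi$ and put $\eta_j=\epsilon/(j+2)^2$;
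>    * $F=\mathrm{Search}(P_SW,\ \xi,\ k-|S|,\ \eta_j)$;
>    * read the columns $W_F$ and simulate one phase on them, updating $S$.
> 4. Return $S$.

A product with $W$ or $P_SW$ costs one product with $A$. If Step 3 would exceed the budget of products fixed in the proof below, the algorithm stops and returns an arbitrary $k$-set.

## 4 Strong Rank Revealing Properties of P-QRCS

**Theorem 4.1.** *Fix $\delta\in(0,1/2]$. For every $A\in\mathbb R^{d\times n}$ of rank at least $k$, P-QRCS uses $O_\delta(k+\sqrt k\log n\log\log n)$ products. Its output is within total variation distance $\delta$ of $\mu_A$.*

*Proof.* Consider an ideal run that uses the same $I$, $W$ and exponential variables, but simulates each phase on all columns. By Lemmas 3.1 and 3.2 and identity (3), its output is within distance $\epsilon$ of $\mu_A$. Let it also call Search in each phase, with the same signs, and ignore the answer. The two runs agree unless (5) fails in the ideal run or the budget is exceeded.

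Except with probability $\epsilon$, the singular values of $W$ lie in $[1/3,1]$. Fix such a $W$. By Proposition 3.4, (5) fails in some phase with probability at most $7\sum_j\eta_j\le5\epsilon$.

Let $r(t)=k-|S(t)|$ in the ideal run. This quantity decreases by one at rate $\|P_SW\|_F^2\ge r(t)/9$. Therefore $\frac d{dt}\mathbb Er\le-\mathbb Er/9$, which gives

$$\mathbb E\,r(j)\le ke^{-j/9},\qquad\mathbb E\sqrt{r(j)}\le\sqrt k\,e^{-j/18}.$$

Let $T$ be the sum, over all phases, of the cost of Search and the size of the right-hand set in (5). Given the past, that set has expected size at most $4r(j)$. With $L_j=1+\log(n/\eta_j)$, we obtain

$$\mathbb ET\le\sum_{j\ge0}\Bigl[4ke^{-j/9}+O\bigl(\sqrt{k/\eta_j}\;e^{-j/18}L_j\log(kL_j/\eta_j)\bigr)\Bigr]=:m_0.$$

The series sums to $m_0=O_\delta\bigl(k+\sqrt k\log n\,\log(k\log n)\bigr)$. We set the budget to $m_0/\epsilon$, which $T$ exceeds with probability at most $\epsilon$. The errors add up to at most $8\epsilon=\delta$.

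Steps 1 and 2 use $O_\delta(k)$ products. Finally, if $k\le\log^4n$, then $\log(k\log n)=O(\log\log n)$. Otherwise $\sqrt k\log n\log(k\log n)=O(k)$. ∎

**Corollary 4.2.** *With probability at least $1-3\delta$, the output of P-QRCS satisfies (1) with*

$$\rho_1=\sqrt{1+k(n-k)/\delta},\qquad\rho_2=\sqrt{k(n-k)/\delta},$$

*and satisfies*

$$\|A-A_SA_S^+A\|_F^2\le\gamma\sum_{j>k}\sigma_j^2(A) \tag{6}$$

*with $\gamma=(k+1)/\delta$. With the same order of products, one can select at most $2k$ columns that satisfy (6) with $\gamma=10$ with probability at least $3/4$.*

*Proof.* Apply Markov's inequality to Lemma 2.3 and Theorem 2.2, and then use Theorem 4.1. For the last statement, take $\delta=1/20$ and sample $\min(2k,\operatorname{rank}A)$ columns. This number is almost surely the rank of a Gaussian sketch with $2k$ columns. ∎

Like the analysis in [1], this does not give the entrywise bound $\|R_{11}^{-1}R_{12}\|_{\max}=O(1)$ of [2].

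### 4.1 An exact variant using nested pools

For small $k$ there is a simpler method, closer to SE-QRCS, which unpacks $k$ pools without any loss. Its first step uses the relation between determinant weights and two extra Wishart degrees of freedom, exploited earlier in [19].

Let $A\in\mathbb R^{k\times n}$ have rank $k$. Compute $AG$ for an $n\times(k+2)$ Gaussian matrix $G$. Let the columns of $O$ be a uniformly random orthonormal basis of the row space of $AG$. Put $X=GO=(x_1,\dots,x_k)$, and give each $x_t$ the pool $U_t=[n]$.

For each $t$ in turn, bisect $U_t$ along a fixed binary tree of depth $\lceil\log_2n\rceil$ until it is a singleton. To bisect, write $x_t=x'+x''$ according to the two halves of $U_t$. Let $D'$ and $D''$ be the values of $\det(AX)$ with $x_t$ replaced by $x'$ and by $x''$. Keep $x'$ and its half with probability $D'^2/(D'^2+D''^2)$, and otherwise keep $x''$ and its half.

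**Proposition 4.3.** *This procedure uses $k+2+k\lceil\log_2n\rceil$ products. The final singletons form an exact sample from $\mu_A$.*

*Proof.* A bisection needs one product, since $Ax''=Ax_t-Ax'$. Let $\mathcal N_U$ be the standard Gaussian measure on vectors supported in $U$. We claim that at every stage, with each $U_t$ ranging over its current level of the tree, the pools and vectors have joint law

$$\kappa\,\det(AX)^2\prod_t\mathcal N_{U_t}(dx_t), \tag{7}$$

where $\kappa$ is a constant.

For the initial stage, write $A=MV$ with $VV^T=I$. The law of $VX$ is invariant under orthogonal transformations on the right, and $(VX)(VX)^T=VGG^TV^T$ is Wishart with $k+2$ degrees of freedom. These two properties determine the law of $VX$. By (G2), they also hold for a $k\times k$ Gaussian matrix reweighted by its squared determinant. Given $VG$ and $O$, the remaining part $(I-V^TV)GO$ is a projected Gaussian matrix. This proves (7) initially.

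In a bisection, the event that $x'$ is kept has density

$$\kappa\,(D'+D'')^2\,\frac{D'^2}{D'^2+D''^2}$$

with respect to the Gaussian measures. Replacing $x''$ by $-x''$ changes the sign of $D''$, so integrating out $x''$ leaves $\kappa D'^2$. The other half is symmetric, and (7) is preserved. When all pools are singletons, integrating out the vectors leaves $\kappa\det(A_S)^2$. ∎

For a general matrix, we first apply Lemma 3.1. By (3), the output law is then at most $e^\epsilon\mu_A$ pointwise, and the cost is $k\lceil\log_2n\rceil+O(k/\epsilon)$ products for $\epsilon\le1$. This matches the lower bound in (2) for bounded $k$.

## 5 Lower Bounds

Throughout this section, $n\ge16k$ and the algorithm uses $m$ products and returns at most $2k$ indices. By Gram–Schmidt, we may assume that its queries $x_1,x_2,\dots$ are orthonormal.

### 5.1 The linear term

**Lemma 5.1.** *Suppose that, for every $A\in\mathbb R^{k\times n}$ of rank $k$, the selected columns span $\mathbb R^k$ with probability at least $1/2$. Then $m\ge k$.*

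*Proof.* Otherwise we may assume that exactly $k-1$ queries are made. Take

$$A=\begin{pmatrix}G\\h^TG+\tau e_{i^*}^T\end{pmatrix},$$

where $G\in\mathbb R^{(k-1)\times n}$ and $h\in\mathbb R^{k-1}$ are Gaussian, $i^*$ is uniform in $[n]$, and $\tau>0$. Almost surely $A$ has rank $k$, and every spanning set contains $i^*$.

Fix $i^*$ and the random seed of the algorithm. The answers consist of $B=(Gx_1,\dots,Gx_{k-1})$ and $w=B^Th+\tau\alpha$, where $\alpha_t=x_t(i^*)$. By (G3), $B$ is Gaussian and independent of $h$. Hence $(B,B^Th)$ has a density $f(B,w)$ that does not depend on $i^*$ or $\tau$, and is continuous in $w$ for invertible $B$.

Each $\alpha_t$ is a function of earlier answers, so the shift by $\tau\alpha$ is triangular and preserves Lebesgue measure. The answers therefore have density $f(B,w-\tau\alpha)$. Since $\|\alpha\|\le1$, this tends to $f$ almost everywhere as $\tau\to0$, and in $L^1$ by Scheffé's lemma. Averaging over $i^*$ and the seed gives $\limsup_{\tau\to0}\Pr(i^*\in S)\le2k/n<1/2$, a contradiction. ∎

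### 5.2 Matrices with many scales

Let $N=\lfloor\frac12\log_2(n/k)\rfloor$ and $1\le K\le N/2$. Draw independent scales $s_i$ with

$$\Pr(s_i=s)=\frac K{Ns}\quad\text{for } s\in\{2,4,\dots,2^N\},$$

and $s_i=0$ otherwise. Note that $\Pr(s_i=0)\ge1/2$. Let $A$ have columns

$$a_i=g_i+\sqrt{s_i}\,h_i, \tag{8}$$

where the $g_i,h_i\in\mathbb R^k$ are independent standard Gaussian vectors. Call $i$ *heavy* if $s_i>0$, and *light* otherwise.

**Lemma 5.2.** *If $N$ exceeds an absolute constant, then $AA^T\succeq(Kn/8)I$ with probability at least $0.99$.*

*Proof.* The number $n_s$ of columns of scale $s$ is binomial with mean $Kn/(Ns)\ge k2^N/N$. By Chebyshev's inequality, every $n_s$ is at least half its mean, except with probability $4N^2/2^N$. For large $N$ this gives $n_s\ge16k$. By (G1) with $t=\sqrt{n_s}/4$, the columns of scale $s$ then contribute at least $(sn_s/4)I\succeq\frac{Kn}{8N}I$ to $AA^T$, except with probability $2e^{-n_s/32}$. Summing over the $N$ scales gives the bound, with a total failure probability that tends to zero as $N$ grows. ∎

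We now let the algorithm also read its selected columns, so that it uses $m'=m+2k$ products. The *energy* spent on column $i$ is $\lambda_i=\sum_tx_t(i)^2$. Since the queries are orthonormal,

$$\sum_i\lambda_i\le m',\qquad\lambda_i=1\ \text{ for } i\in S.$$

**Lemma 5.3.** *On the random input (8), the following hold.*

1. *The expected number of heavy indices in $S$ is at most $64K\sqrt k\,m'/N$.*
2. *With probability at least $0.95$, every light $i\in S$ satisfies $\|a_i\|^2\le2k+4\log(1+10km')$.*

*Proof.* Fix $i$, and write $\Pr_s$ and $\mathbb E_s$ for probability and expectation given $s_i=s$. Condition also on the seed and on $(s_l,h_l)$ for $l\ne i$. These are independent of $s_i$, and we average over them afterwards. After subtracting their contribution, the answer to $x_t$ is

$$b_t=Gx_t+\sqrt s\,\alpha_th_i,\qquad\alpha_t=x_t(i),\quad G=(g_1,\dots,g_n).$$

For a transcript ending at a stopping time, put $\lambda=\sum_t\alpha_t^2$ and $u=\sum_t\alpha_tb_t$. By (G3), its likelihood ratio under $\Pr_s$ against $\Pr_0$ is

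$$\Lambda_s=\mathbb E_h\exp\Bigl(\sqrt s\langle h,u\rangle-\tfrac12s\lambda\|h\|^2\Bigr)=(1+s\lambda)^{-k/2}\exp\frac{s\|u\|^2}{2(1+s\lambda)}. \tag{9}$$

*Part 1.* Fix $s\ge2$. Stop just before the first query that would raise $\lambda$ above $1/(s\sqrt k)$, or at the end if there is no such query. Let $\mathcal T$ be the event that we stop early. It is determined by the stopped transcript, and it contains the event $i\in S$. Put

$$\psi=\mathbb E_0\min(1,ks^2\lambda_i^2).$$

Then $\Pr_0(\mathcal T)\le\psi$ and $ks^2\,\mathbb E_0\lambda^2\le\psi$.

Under $\Pr_0$, each coordinate $v$ of $u$ has conditionally Gaussian increments with mean zero and variance $\alpha_t^2$. Thus $v^2-\lambda$ and $v^4-6v^2\lambda+3\lambda^2$ are martingales over a bounded number of steps. The first gives $\mathbb E_0\|u\|^2=k\,\mathbb E_0\lambda$. The second gives $\mathbb E_0v^4\le6\,\mathbb E_0v^2\lambda$. Combined with $(\mathbb E_0v^2\lambda)^2\le\mathbb E_0v^4\,\mathbb E_0\lambda^2$, this yields $\mathbb E_0v^2\lambda\le6\,\mathbb E_0\lambda^2$.

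Using $\log(1+x)\le x$ and $1/(1+x)\ge1-x$ in (9), we find

$$-\mathbb E_0\log\Lambda_s\le\frac s2\,\mathbb E_0\bigl(k\lambda-\|u\|^2\bigr)+\frac{s^2}2\,\mathbb E_0\lambda\|u\|^2\le3ks^2\,\mathbb E_0\lambda^2\le3\psi.$$

Since $\mathbb E_0\Lambda_s=1$, we have

$$\mathbb E_0(\sqrt{\Lambda_s}-1)^2=2\,\mathbb E_0(1-\sqrt{\Lambda_s})\le-\mathbb E_0\log\Lambda_s.$$

The inequality $\Lambda_s\le2+2(\sqrt{\Lambda_s}-1)^2$ now gives

$$\Pr\nolimits_s(i\in S)\le\mathbb E_0[\Lambda_s;\mathcal T]\le2\psi+6\psi=8\,\mathbb E_0\min(1,ks^2\lambda_i^2).$$

We average over the conditioning and sum over the scales. For $a\ge0$, the sum of $\min(1/s,a^2s)$ over powers of two splits into two geometric series and is at most $4a$. Taking $a=\sqrt k\lambda_i$, we obtain

$$\Pr(i\in S,\ i\text{ heavy})\le\frac{8K}N\,\mathbb E_0\sum_s\min\Bigl(\frac1s,\,ks\lambda_i^2\Bigr)\le\frac{32K\sqrt k}N\,\mathbb E_0\lambda_i\le\frac{64K\sqrt k}N\,\mathbb E\lambda_i.$$

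The last step uses $\Pr(s_i=0)\ge1/2$. Summing over $i$ proves Part 1.

*Part 2.* Use (9) with $s=1$ on the full transcript. We have $\mathbb E_0\Lambda_1=1$ and $\Lambda_1\ge1-k\lambda_i/2$, so

$$\mathbb E_0(\Lambda_1-1)_+=\mathbb E_0(1-\Lambda_1)_+\le\tfrac k2\,\mathbb E_0\lambda_i.$$

By Markov's inequality, the probability that $i$ is light and $\Lambda_1>1+10km'$ is at most $\mathbb E\lambda_i/(20m')$. These probabilities sum to at most $1/20$. For a light $i\in S$ we have $\sum_t\alpha_tx_t=e_i$. Hence $u=a_i$ and $\Lambda_1=2^{-k/2}e^{\|a_i\|^2/4}$, and taking logarithms finishes the proof. ∎

**Theorem 5.4.** *Let $n\ge16k$.*

1. *Any algorithm that returns a $k$-set within total variation distance $1/2$ of $\mu_A$, for every $A\in\mathbb R^{k\times n}$ of rank $k$, uses $\Omega(k+\sqrt k\log n)$ products.*
2. *Fix $\gamma\ge1$. Any algorithm that, for every matrix with $n$ columns, returns at most $2k$ columns satisfying (6) with probability at least $3/4$ uses*
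$$\Omega_\gamma\Bigl(k+\frac{\sqrt k\,\log n}{1+k^{-1}\log\log n}\Bigr)\ \text{products.}$$

*Proof.* In both cases Lemma 5.1 gives $m\ge k$, and hence $m\ge m'/3$. We also have $\sqrt k\log n=O(k+\sqrt kN)$ and $N\le\log n$. We may therefore assume that $N$ exceeds a constant, which depends on $\gamma$ in Part 2. It then suffices to prove $m'=\Omega(\sqrt kN/K)$, with $K=O(1)$ in Part 1 and $K=O_\gamma(1+k^{-1}\log N)$ in Part 2. By Lemma 5.3, this follows once $S$ contains at least $k/3$ heavy indices in expectation.

*Part 1.* Take $K=100$. On the event of Lemma 5.2, a volume sample contains $i$ with probability at most $8\|a_i\|^2/(Kn)$. The light columns have expected total squared norm at most $nk$. A volume sample therefore contains at most $0.08k+0.01k$ light indices in expectation. The output of the algorithm contains at least $0.91k-k/2>k/3$ heavy indices in expectation.

*Part 2.* We may assume $m'\le kN$, since otherwise there is nothing to prove. Set

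$$D=2k+4\log(1+10k^2N),\qquad K=100\gamma D/k.$$

Then $K=O_\gamma(1+k^{-1}\log N)$, and $K\le N/2$ for large $N$. Run the algorithm on $\tilde A=\binom A{I_n}$. Each product with $\tilde A$ is simulated by one product with $A$, and $\sum_{j>k}\sigma_j^2(\tilde A)=n-k$.

Let $M=I+A_SA_S^T$. For $j\notin S$, the squared distance from column $j$ of $\tilde A$ to $\operatorname{range}(\tilde A_S)$ is

$$1+\min_x\bigl(\|a_j-A_Sx\|^2+\|x\|^2\bigr)=1+a_j^TM^{-1}a_j.$$

For $j\in S$ we have $a_j^TM^{-1}a_j\le1$. Since $|S|\le n/2$, it follows that

$$\|\tilde A-\tilde A_S\tilde A_S^+\tilde A\|_F^2\ge\operatorname{tr}(M^{-1}AA^T).$$

Suppose that the events of Lemma 5.2 and Lemma 5.3(2) hold, and that $S$ has at most $k/2$ heavy indices. Let the columns of $Y$ be an orthonormal basis of the orthogonal complement of the corresponding heavy columns of $A$. Then $Y$ has at least $k/2$ columns, and $\operatorname{tr}(Y^TMY)\le k+2kD\le3kD$. By the Cauchy–Schwarz inequality,

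$$\operatorname{tr}M^{-1}\ge\operatorname{tr}(Y^TM^{-1}Y)\ge\frac{(k/2)^2}{\operatorname{tr}(Y^TMY)}\ge\frac k{12D}.$$

The squared error is then at least $Knk/(96D)>\gamma n$, so (6) fails. Consequently $S$ has more than $k/2$ heavy indices with probability at least $0.75-0.01-0.05>2/3$. ∎

## 6 Conclusion

Columns with the guarantees of volume sampling can be selected from $O(k+\sqrt k\log n\log\log n)$ pooled columns, without the transpose and without an embedding of the row space. For volume sampling this count is optimal up to the factor $\log\log n$ in the second term. The same holds for constant-factor selection of $2k$ columns when $k\ge\log\log n$. The results concern the number of products in exact arithmetic, and the constants in Algorithm 1 have not been tuned for practical use.

Two questions remain open. The factor $\log\log n$ comes from the repetitions of the first filter, and we do not know whether it can be removed. For the inequalities (1) alone we have proved only the lower bound $m\ge k$, which matches the upper bound when $k\ge(\log n\log\log n)^2$.

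## References

1. I. Fakih and L. Grigori. Efficient QR-based column subset selection through randomized sparse embeddings. arXiv:2509.03198, 2025.
2. M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.* 17, 1996.
3. A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.
4. V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
5. H. Y. Cheung, T. C. Kwok and L. C. Lau. Fast matrix rank algorithms and applications. *J. ACM* 60, 2013.
6. S. Mahabadi, I. Razenshteyn, D. P. Woodruff and S. Zhou. Non-adaptive adaptive sampling on turnstile streams. *STOC*, 2020. arXiv:2004.10969.
7. D. Halikias, M. E. Hochstenbach and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
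8. P. Indyk, E. Price and D. P. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.
9. E. Price and D. P. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.
10. E. Arias-Castro, E. J. Candès and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59, 2013.
11. J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probab. Surveys* 3, 2006.
12. A. Cortinovis and D. Kressner. Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. arXiv:2412.13992, 2024.
13. E. N. Epperly. Adaptive randomized pivoting and volume sampling. arXiv:2510.02513, 2025.
14. A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
15. R. Jayaram and D. P. Woodruff. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018.
16. P. Pal and P. P. Vaidyanathan. Pushing the limits of sparse support recovery using correlation information. *IEEE Trans. Signal Process.* 63, 2015.
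17. L. Ramesh, C. R. Murthy and H. Tyagi. Sample-measurement tradeoff in support recovery under a subgaussian prior. *IEEE Trans. Inform. Theory* 67, 2021.
18. J. Haupt, R. M. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* 57, 2011.
19. M. Dereziński, M. K. Warmuth and D. Hsu. Correcting the bias in least squares regression with volume-rescaled sampling. *AISTATS*, 2019.
20. H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34, 2013.
21. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
22. R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
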